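# Parallel machine slack due-window assignment with linearly deteriorating jobs and deteriorating maintenance activities: approximation schemes and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies slack due-window assignment on identical parallel machines, where the number of machines is part of the input. Jobs deteriorate linearly at an arbitrary common rate, each machine may undergo one deteriorating maintenance activity, and idle time is allowed. Every job is charged for earliness, tardiness, window location and window size. For minimizing the largest job cost, we give a polynomial-time approximation scheme. For minimizing the total cost, we give an approximation scheme that is polynomial when the ratio of the unit earliness cost to the unit window-location cost is bounded, and quasi-polynomial otherwise. Both problems are strongly NP-hard, and the min-max problem is NP-hard even on one machine.

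## 1. Introduction

A supplier that quotes delivery intervals pays for finishing early, for finishing late, and for quoting an interval that is distant or wide. Due-window assignment models choose the intervals together with the schedule. Under the slack method, the window of a job is obtained by adding two common allowances to its processing time. Mosheiov and Oron [2] solved the basic single machine problem. Mor and Mosheiov added a rate-modifying activity [3] and studied min-max versions with constant processing times [4].

When a machine wears out, later jobs take longer, and it may pay to stop and restore it. Cheng, Yang and Yang [5] combined linear deterioration and a deteriorating maintenance activity with a common due-window. B. Cheng and L. Cheng [1] solved the slack version on one machine in $O(n^2\log n)$ time. They proposed two further problems: identical parallel machines, and min-max objectives.

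Parallel machines have been studied for these features separately.

- With constant processing times, common due-date assignment is NP-hard [6]. Heuristics with performance guarantees are known, as are approximation schemes for a fixed number $m$ of machines [7, 8].
- With a maintenance activity on each machine, total completion time can be minimized by enumerating the numbers of jobs before and after the activities. This takes time exponential in $m$ [9, 10].
- Makespan has a polynomial-time approximation scheme (PTAS) for constant processing times [11]. With linear deterioration it has a fully polynomial scheme (FPTAS) for fixed $m$ [12]. For arbitrary $m$ and job-dependent rates it has no constant-factor approximation unless P = NP [13].

This paper addresses both problems of [1], with $m$ part of the input. We give a deterministic PTAS for the min-max problem. For the min-sum problem, the same algorithm is a PTAS when the earliness cost is at most a constant times the window-location cost, and hence for every fixed choice of unit costs. Without this condition it takes quasi-polynomial time. The deterioration and maintenance parameters need not be bounded. Neither problem has an FPTAS unless P = NP. To our knowledge, a PTAS was not known even for the special case $P\mid p_j=a_j+bt\mid C_{\max}$.

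There are two main difficulties. First, appending even a tiny job multiplies the elapsed time by $1+b$, so short jobs cannot be set aside and inserted later. Second, the cost of a maintenance activity depends on the number of jobs after it, and these $m$ numbers cannot be enumerated. We use positional weights as in [1, 5]. Our use of patterns and greedy balancing draws on work on bag constraints by Das and Wiese [14] and by Grage, Jansen and Klein [15].

Section 2 describes the model. Section 3 gives properties of a near-optimal solution, and Section 4 gives the algorithm. Section 5 proves the hardness results. Section 6 contains two numerical examples, and Section 7 concludes.

## 2. Model formulation

Jobs $J_1,\dots,J_n$, with $n\ge2$, are available at time zero. They are processed without preemption on $m\le n$ identical machines, and idle time is allowed.

Each machine may undergo at most one maintenance activity, after at least one of its jobs. An activity started at time $t$ lasts $\mu+\sigma t$, so it ends at $r=\mu+(1+\sigma)t$. The machine then has two *periods*, beginning at times $0$ and $r$. Its *age* is the time elapsed since the beginning of the current period. A job started at age $u$ has actual processing time
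$$p_j=a_j+bu .$$
All data are rational, with $a_j,\mu>0$ and $b,\sigma\ge0$. We write $\rho=1+b$.

A *window* is a pair $q=(q_1,q_2)$ with $0\le q_1\le q_2$, common to all machines. It gives $J_j$ the due-window $[p_j+q_1,\,p_j+q_2]$. Let $\alpha,\beta,\gamma,\delta>0$ be the unit costs of earliness, tardiness, due-window starting time and due-window size. If $J_j$ starts at $S_j$ and completes at $C_j=S_j+p_j$, its cost is $g_q(S_j)+\gamma p_j$, where
$$g_q(S)=\alpha(q_1-S)^++\beta(S-q_2)^++\gamma q_1+\delta(q_2-q_1).$$
Note that $g_q(S)-\beta S$ is nonincreasing in $S$.

We choose the schedule, the maintenance activities and the window to minimize one of
$$Z_{\rm sum}=\sum_j\bigl(g_q(S_j)+\gamma p_j\bigr),\qquad Z_{\max}=\max_j\bigl(g_q(S_j)+\gamma p_j\bigr).$$
In three-field notation, the problems are $P\mid SLK,\,p_j=a_j+bt,\,ma\mid Z_{\rm sum}$ and $P\mid SLK,\,p_j=a_j+bt,\,ma\mid Z_{\max}$. For fixed sequences, each is a linear program, so the optimum $Z^*$ is attained.

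Suppose that jobs with normal times $x_{k-1},\dots,x_1,x_0$ are processed in this order, without idle time, from age $u$. By induction, their total processing time $P(u)$ and the time $Q(u)$ until the last one starts are
$$P(u)=\sum_{d\ge0}\rho^d(x_d+bu),\qquad Q(u)=\sum_{d\ge1}\rho^{d-1}(x_d+bu).\tag{1}$$
Thus $P(u)=x_0+bu+\rho Q(u)$. For $f\ge1$ we also have $P(fu)\le fP(u)$ and $Q(fu)\le fQ(u)$.

## 3. Properties of a near-optimal solution

Fix $\varepsilon\le1/40$ with $1/\varepsilon$ an integer. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. Let $N=n$ for $Z_{\rm sum}$ and $N=1$ for $Z_{\max}$, and put
$$\nu=\min\{\alpha+\gamma,\beta,\delta\},\qquad \kappa=2+\min\{\alpha/\gamma,N\},\qquad B=\kappa/\varepsilon .$$
Put $\zeta=\min\{1,\nu/(\gamma b)\}$ for $Z_{\max}$ with $b>0$, and $\zeta=1$ otherwise.

Multiplying all $a_j$ and $\mu$ by a common factor multiplies $Z^*$ by that factor. A suitable power of two therefore gives
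$$2Z^*\le N\nu\le4Z^*.\tag{2}$$
We assume (2) in the analysis. The algorithm will try all relevant powers of two.

**Lemma 1.** *Let $q$ be a window, $\Delta>0$ and $0\le\lambda\le1$. There is a window $q'$, whose ends are multiples of $\Delta$ and at most $q_2+2\Delta$, such that*
$$g_{q'}(S')\le(1+\lambda)g_q(S)+4\nu\Delta$$
*whenever $S,S'\ge0$ and $|S'-S|\le\Delta+\lambda\operatorname{dist}(S,[q_1,q_2])$.*

**Proof:** Moving $S$ by at most $\lambda\operatorname{dist}(S,[q_1,q_2])$ multiplies $g_q(S)$ by at most $1+\lambda$. So assume $\lambda=0$. Round to multiples of $\Delta$: let $x$ be $(q_1-\Delta)^+$ rounded down, $y$ be $q_2+\Delta$ rounded up, and $D$ be $q_2-q_1$ rounded down.

If $\nu=\delta$, take $q'=(x,y)$. Only the window size can grow, by at most $4\Delta$.

If $\nu=\alpha+\gamma$, take $q'=(y-D,y)$. Only the earliness and the window start can grow, each by at most $4\Delta$.

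If $\nu=\beta$, take $q'=(x,x+D)$. Only the tardiness can grow, by at most $4\Delta$. ∎

A *tail* consists of everything a machine does from a time $t_0$ on, where $t_0$ is the start of a job or the beginning of a nonempty period. The *linearized cost* of a job in the tail is
$$\min_{t_0\le t\le t_0+\varepsilon}g_q(t)+\beta(S_j-t_0)+\gamma p_j .$$
For a job outside the tails, the linearized cost is its ordinary cost.

**Lemma 2.** *There are a schedule, a window $q$, and at most one tail on each machine, with linearized objective value at most $(1+O(\varepsilon))Z^*$, such that:*

*(i) $q_2\le\kappa$, $q_2-q_1\le1$, and every maintenance activity is followed by a job;*

*(ii) outside the tails, jobs start by time $q_2+1$ and maintenance activities end in $[\varepsilon,B]$;*

*(iii) every tail begins by time $B$, at an age that is zero or at least $\varepsilon^3$;*

*(iv) for $Z_{\max}$ there are no tails, and every job starts at age at most $4\zeta$.*

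**Proof:** Take an optimal solution and delete the maintenance activities that no job follows. Let $s_0$ be the earliest start of a job. Start every job $s_0$ earlier and every activity $s_0/(1+\sigma)$ earlier, and replace $q_i$ by $(q_i-s_0)^+$. The schedule remains feasible, and no age or cost increases. Now some job starts at time zero.

Postpone each activity that ends before $\varepsilon$, together with the jobs after it, so that it ends at $\varepsilon$. By Lemma 1, a new window gives cost at most
$$Z^*+4N\nu\varepsilon\le(1+16\varepsilon)Z^*\le N\nu .$$
Keep this window and write $g=g_q$.

Every job pays $\gamma q_1+\delta(q_2-q_1)$, so this amount is at most $\nu$. The job at time zero shows that $\alpha q_1\le N\nu$. Hence $\alpha q_1\le(\kappa-2)\nu$ and $(\alpha+\gamma)q_1\le(\kappa-1)\nu$, which gives (i).

For $Z_{\max}$, every job satisfies $\beta(S_j-q_2)\le\nu$ and $\gamma p_j\le\nu$. Thus $S_j\le q_2+1\le4$, and (ii) and (iv) follow.

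Now consider $Z_{\rm sum}$. For $S\ge B$ we have $g(S)\ge(1-\varepsilon)\beta S$ and $\alpha q_1+\beta q_2\le2\kappa\beta\le2\varepsilon\beta S$. Therefore
$$g(0)+\beta S\le(1+3\varepsilon)g(S)\qquad(S\ge B).\tag{3}$$

Treat each machine separately. Let $e$ be the earliest time that is either the end of maintenance and at least $q_2$, or the start of a job and larger than $q_2+1$. In a tie, regard $e$ as the end of maintenance. If there is no such time, the machine has no tail. If $e\le B$, begin the tail at $e$. The age is then zero or larger than $1$, and linearization changes no cost.

Suppose that $e>B$. Call the jobs starting at or after $e$ *far*, and let $\Sigma\ge B$ be the sum of their starting times. Wherever the tail begins, (3) shows that linearization multiplies their costs by at most $1+3\varepsilon$. It also shows that we can afford an extra cost of $O(\varepsilon\beta\Sigma)$.

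If $e$ is the start of a job, consider the period of that job. Otherwise consider the first period. Call the jobs of this period that start before $e$ *young*. Let $A$ be the sum of their starting ages and $y$ the largest of these ages, with $A=y=0$ if there are none.

*Case 1: $y\ge\varepsilon^3$.* Begin the tail with the last young job. The cost of that job does not increase.

*Case 2: $y<\varepsilon^3$ and $A\le\varepsilon\Sigma$.* Begin the tail at the beginning of the period. The cost of the young jobs increases by at most $\beta A\le\varepsilon\beta\Sigma$.

In the remaining cases, $0<y<\varepsilon^3$ and $A>\varepsilon\Sigma\ge2$. Consecutive starting ages grow by a factor of at least $\rho$, so $bA\le\rho y$. It follows that $\rho\le2$ and $bA\le2y$. Also, $bA$ is at most the total processing time of the young jobs.

*Case 3: $e$ is the start of a job, or $1+\sigma\le\varepsilon^{-2}$.* Postpone the last young job to age $\varepsilon^3$ and begin the tail there. Its cost grows by at most $\beta\varepsilon^3+\gamma b\varepsilon^3\le\varepsilon\beta\Sigma+\varepsilon\gamma bA$. Its completion is delayed by at most $2\varepsilon^3$.

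If $e$ is the start of a job, that job has age larger than $1$. Multiply by $1+\varepsilon$ the starting ages of the far jobs of this period, and the starting time of any subsequent maintenance activity. Jobs after that activity keep their ages. If instead $e$ is the end of maintenance, postpone the activity by $2\varepsilon^3$, which postpones the far jobs by at most $2\varepsilon$.

In both situations the schedule is feasible. The starting and processing times of far jobs grow by a factor of at most $1+\varepsilon$.

*Case 4: $e$ is the end of maintenance and $1+\sigma>\varepsilon^{-2}$.* Let $s$ be the number of far jobs. Since $\Sigma\ge s(1+\sigma)y$, we have $sy<\varepsilon A$. Hence $bs\le2\varepsilon$ and $\rho^s\le1+2bs\le1+\sigma$.

Let the last young job have processing time $p$, so that it completes at $t=y+p$. Delete the activity and process the far jobs from $t$ without idle time. A far job with former age $u$ now starts by $\rho^st+u$, which is no later than before. By (3), its value of $g$ grows by a factor of at most $1+3\varepsilon$. The total processing time grows by at most
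$$(\rho^s-1)t\le2bs(y+p)\le2\varepsilon bA+4\varepsilon p .$$
The cost of the machine thus grows by a factor $1+O(\varepsilon)$. Repeat the construction for this machine. Case 4 cannot occur again. ∎

The next lemma replaces the enumeration of the numbers of jobs that follow maintenance. The family it constructs does not depend on the weights $z_i$.

**Lemma 3.** *For $M\le n$, one can list in time $n^{O(1/\varepsilon)}$ a family of multisets of $M$ numbers in $[1,2n]$ with the following property. For all $s_1,\dots,s_M\in[1,n]$ and $z_1,\dots,z_M\ge0$, some member can be ordered as $s_1',\dots,s_M'$ so that*
$$s_i'\ge s_i\ \text{ for all } i,\qquad \sum_i z_is_i'\le(1+6\varepsilon)\sum_i z_is_i .$$

**Proof:** Use levels $0,\dots,R$, where $R=\lceil\log_{1+\varepsilon}n\rceil$. Put $i$ at the lowest level $k$ with $(1+\varepsilon)^k\ge s_i$. The *value* of $i$ at level $k$ is $z_i(1+\varepsilon)^k$.

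Process $k=0,\dots,R-1$ in order. Let $n_k$ be the number of indices now at level $k$. Put $h_k=\lfloor\log_2n_k\rfloor$, with $h_k=-1$ if $n_k=0$. If $n_k\ge2$, keep the $2^{h_k-1}$ indices of largest value and promote the others by one level. At the end, set $s_i'=(1+\varepsilon)^k$ if $i$ is at level $k$.

When $n_k\ge2$, the promoted fraction lies between $1/2$ and $3/4$. Hence $h_{k+1}\ge h_k-1$, and this also holds when $n_k\le1$. So $h_k+k$ is a nondecreasing integer sequence in $[-1,R+\log_2n]$. There are $2^{O(R+\log n)}=n^{O(1/\varepsilon)}$ such sequences, and the sequence determines the multiset.

Let $U_k$ be the initial total value at level $k$. Let $V_k$ be the value promoted from it, measured before promotion, with $V_{-1}=0$. Then
$$V_k\le\tfrac34\bigl(U_k+(1+\varepsilon)V_{k-1}\bigr),$$
so $\sum V_k\le4\sum U_k$. The final value is $\sum U_k+\varepsilon\sum V_k\le(1+4\varepsilon)(1+\varepsilon)\sum z_is_i$. ∎

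## 4. Near-optimal solution

### 4.1 A slot assignment problem

We first solve an auxiliary problem with two sorts of slots.

- There are at most $n$ *bins*, of at most $K$ kinds. A kind specifies a set of admissible jobs, multipliers $\lambda_1,\dots,\lambda_n>0$, and numbers $z,z',z''\ge0$. In slot $d$ of such a bin, $J_j$ has *size* $x=\lambda_d(a_j+z)$ and *charge* $z'+z''x$.
- There are at most $K$ *lists* of further slots, with $O(n^2)$ slots in all. Each list has a set of admissible jobs. Each slot charges an affine function of $a_j$ with nonnegative coefficients. Some of these slots are *mandatory*.

An *assignment* puts the jobs into distinct admissible slots and fills all mandatory slots. The *load* of a bin is the total size of its jobs.

**Lemma 4.** *Let $0<\xi\le1/5$. Suppose that some assignment has total charge $V$ and all loads at most $1$. Then one can find an assignment with total charge at most $(1+\xi)V$ and all loads at most $1+7\xi$. The time is $n^{O_\xi(K)}$ times a polynomial in the input length.*

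**Proof:** Round the multipliers down to powers of $1+\xi$. It suffices to obtain charge at most $V$ and loads at most $1+5\xi$ for the rounded data. Number the jobs so that $a_1\ge\dots\ge a_n$.

*Patterns.* Consider a bin in the given assignment. Let its sizes, padded with zeros, be $x_1\ge x_2\ge\cdots$. Let $k$ be least with $x_k\le\xi/k$. Since $\sum x_i\le1$, we have $k\le k_0=\lceil\exp(1/\xi)\rceil$.

For $1\le i<k$, give the slot of $x_i$ the label $i$. Its cap $\bar x_i$ is $x_i$ rounded up to a multiple of $\xi/k$. Give all other slots label $0$ and cap $\xi/k$. The total size with label $0$ is at most
$$\omega=1+\xi-\sum_{i=1}^{k-1}\bar x_i .$$
The kind, $k$ and the caps form the *pattern* of the bin. There are $O_\xi(K)$ patterns, so we can enumerate the numbers $n_\pi$ of bins of each pattern $\pi$.

*Exchanges.* Put $R=1+k_0/\xi$ and examine the jobs in order. Suppose that $J_j$ lies in a bin of pattern $\pi$, at multiplier $\lambda$. Among the slots of bins of this pattern that hold no earlier job, take one with least multiplier $\lambda^*$. If $\lambda>R\lambda^*$, exchange the contents of the two slots. Labels stay with the slots.

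The old slot of $J_j$ loses some size $\Delta\ge0$, and its new slot gains at most $\Delta/R$. The new size of $J_j$ is at most $1/R\le\xi/k$. So all sizes remain at most $1$, all caps hold, and the charge does not increase.

Each exchange lowers the total size by at least $R-1$ times the gain. The gains in pattern $\pi$ therefore total at most $n_\pi/(R-1)\le\xi n_\pi$. At the end, its total size with label $0$ is at most $n_\pi(\omega+\xi)$. Moreover, every job uses a multiplier at most $R\lambda^*$, where $\lambda^*$ is determined by the earlier jobs.

By the rearrangement inequality, we may also assume that each list is filled in nondecreasing order of the coefficient of $a_j$, possibly skipping slots.

*Dynamic programming.* Process the jobs in order. Give each job either a later slot of an admissible list, or an admissible triple (pattern, multiplier, label). Require the following:

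- all mandatory slots are filled, and no size exceeds its cap;
- in each pattern, a multiplier is used at most as often as it occurs, and each job's multiplier is at most $R\lambda^*$;
- each positive label of $\pi$ is used at most $n_\pi$ times;
- the sizes with label $0$ in $\pi$, rounded down to multiples of $\xi/n$, total at most $n_\pi(\omega+\xi)$.

The state records the position in each list. For each pattern it records $\lambda^*$, the usage counts of the $O_\xi(1)$ multipliers in $[\lambda^*,R\lambda^*]$, the label counts and the rounded total. This suffices because $\lambda^*$ never decreases: smaller multipliers are exhausted and larger ones are unused. There are $n^{O_\xi(K)}$ states. For the correct numbers $n_\pi$, the minimum charge is at most $V$.

*Distribution.* Fix $\pi$. Give its jobs slot indices consistent with their multipliers, using each index at most $n_\pi$ times. The jobs with positive labels are the edges of a bipartite multigraph between labels and indices, of maximum degree at most $n_\pi$. By König's edge-colouring theorem, its edges split into $n_\pi$ matchings. Put one matching into each bin.

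Distribute the jobs with label $0$ one index at a time, as in the bag-LPT rule of [15]. Among the bins where that slot is free, give larger jobs to bins with smaller label-$0$ load, padding with zeros.

Compare two bins. If the slot is free in both, the absolute difference of their label-$0$ loads stays at most the maximum of its previous value and $\xi/k$. There are at most $2(k-1)$ other indices, and each adds at most $\xi/k$. The final difference is thus at most $2\xi$.

The average label-$0$ load is at most $\omega+2\xi$. Every bin therefore has load at most $\sum_{i\ge1}\bar x_i+\omega+4\xi=1+5\xi$. ∎

### 4.2 Plans

Fix a window $q$. We build machine schedules from two types of pieces. A piece starts at age $u$ in a period that begins at time $r$.

A *bin* $(r,u,w,v)$ holds jobs that are to start by age $u+w$ and finish by age $v\le\infty$. Its slot $0$ is mandatory and admits the jobs with $a_j+\rho(u+w)\le v$. In slot $d=1,\dots,n$, job $J_j$ has size $\rho^{d-1}(a_j+bu)/w$. Let $\bar g$ be the maximum of $g_q$ on $[r+u,r+u+w]$. The charge in slot $d\ge0$ is
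$$\bar g+\gamma\rho^d(a_j+bu)\ \text{ for }Z_{\rm sum},\qquad \bar g+\gamma\bigl(a_j+b(u+w)\bigr)\ \text{ for }Z_{\max}.$$

A *tail piece* $(r,u,s)$ is used only for $Z_{\rm sum}$. Either $s=0$ and it contains no maintenance, or $r=0$, $1\le s\le2n$, and a maintenance activity separates its two rows of slots. Put
$$W_d=\beta\sum_{i=0}^{d-1}\rho^i+\gamma\rho^d .$$
The first row has slots $0\le d<n$, with slot $0$ mandatory, and charges
$$g_q(r+u)+\bigl(W_d+s\beta(1+\sigma)\rho^d\bigr)(a_j+bu).\tag{4}$$
The second row has slots $0\le d<\lfloor s\rfloor$ and charges
$$g_q(r+u)+\beta(\mu+\sigma u)+W_da_j .\tag{5}$$

We restrict the pieces to a grid. Given an integer $c\in[0,\kappa]$, put
$$\tau(t)=1+|t-c|,\quad F=1+\varepsilon,\quad \eta=\varepsilon^3,\quad H=7\lceil\log_2\kappa\rceil/\varepsilon,\quad \theta=\varepsilon^2/H .$$
Let $G$ consist of $0$ and the powers of $1+\theta/2$ in $[\varepsilon\zeta,8\zeta]\cup[\varepsilon\theta,4B]$. Let
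$$\mathcal A(r)=\{u\ge0:\ u\in G\ \text{ or }\ |r+u-Fc|\in G\}.$$

Form an acyclic network with a sink and with nodes $(r,u)$, where $r\in\mathcal A(0)$, $u\in\mathcal A(r)$, and either $r=0$ or $r>\mu$. The following arcs leave $(r,u)$:

- idle arcs to the sink and to each $(r,v)$ with $v>u$;
- bins leading to $(r,v)$ with $v>u$, and bins with $v=\infty$ leading to the sink;
- if $r=0$, bins with $v=(r'-\mu)/(1+\sigma)>u$, followed by maintenance at time $v$ and leading to $(r',0)$;
- tail pieces leading to the sink: one without maintenance and, if $r=0$, one with maintenance.

For each bin there are parallel arcs with the widths
$$w=\min\Bigl\{\bar w,\ \frac{h\eta(v-u)}{3\rho}\Bigr\},\qquad h=1,\dots,3/\eta,\qquad \bar w=5\varepsilon\zeta\,\tau\bigl((r+u)/F\bigr).\tag{6}$$
Since $|G|=O_\varepsilon(\log^2\kappa)$, the network has $O_\varepsilon(\log^6\kappa)$ arcs.

A *plan* is an integer flow of value $m$ from $(0,0)$ to the sink that uses at most $n$ pieces. For each tail arc with maintenance, it also specifies the parameters $s$ of the copies of that arc, as a multiset from Lemma 3.

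**Lemma 5.** *An assignment to the slots of a plan, with all loads at most $1$, yields a feasible schedule. Its cost is at most the total charge for $Z_{\rm sum}$, and at most the largest charge for $Z_{\max}$.*

**Proof:** Decompose the flow into $m$ paths, one for each machine. Start each piece at its age $u$ and execute it without idle time. Within a bin or a row, process the jobs in decreasing order of slot index. Closing gaps between occupied slots increases no size or charge, so assume that there are none.

In a bin, (1) gives $Q(u)\le w$. All its jobs start by age $u+w$, and the last one finishes by age $v$. Hence pieces do not overlap, and the charges of a bin bound its cost. The mandatory slots ensure that a job precedes each maintenance activity.

Consider a tail piece starting at $t_0=r+u$. Its second row starts $\mu+\sigma u+(1+\sigma)P(u)$ after $t_0$, where $P$ refers to the first row. By (1), the charges (4) and (5) total at least
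$$\sum_j\bigl(g_q(t_0)+\beta(S_j-t_0)+\gamma p_j\bigr),\tag{7}$$
with equality if the second row holds exactly $s$ jobs. Finally, $g_q(S_j)\le g_q(t_0)+\beta(S_j-t_0)$. ∎

**Lemma 6.** *Assume (2). There are an integer $c\in[0,\kappa]$, a window whose ends are multiples of $27\varepsilon F$ in $[0,B]$, a plan, and an assignment with all loads at most $1/(1+\eta/3)$. Its total charge for $Z_{\rm sum}$, or its largest charge for $Z_{\max}$, is at most $(1+O(\varepsilon))Z^*$.*

**Proof:** Take the solution of Lemma 2 and put $c=\lfloor q_1\rfloor$. Then $\tau(t)\le3+\operatorname{dist}(t,[q_1,q_2])$. We cut the periods into short runs and stretch them so that the cuts fall on the grid.

*Cutting.* Consider a period beginning at $r$, other than one that follows a maintenance activity inside a tail. Put $u_0=0$, and write $\tau_i=\tau(r+u_i)$. Run $i$ consists of the non-tail jobs with starting ages in $[u_i,u_i+\varepsilon\zeta\tau_i]$. Let $u_{i+1}$ be the starting age of the next non-tail job of the period. Only run $0$ can be empty.

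Add a final cut in two situations. If a tail begins in this period at a positive age, the final cut is that age. If a non-tail maintenance activity follows the period, the final cut is the time at which the activity ends. In both situations the cut lies in $[\varepsilon^3,B]$.

There are at most $H$ cuts. For $Z_{\max}$ this follows from Lemma 2(iv). For $Z_{\rm sum}$, the integral of $1/\tau$ between the starts of consecutive runs is at least $\varepsilon/2$, while its integral over $[0,\kappa+1]$ is at most $3\log_2\kappa$.

Put $e_i=1-u_i/u_{i+1}$, so that $e_i\le\ln(u_{i+1}/u_i)$ for $i\ge1$. The positive starting ages of runs lie in $[\varepsilon\zeta\tau(r),4\zeta\tau(r)]$. Hence
$$\sum_ie_i\le2+\ln(4/\varepsilon)\le1/\varepsilon .\tag{8}$$

*Stretching.* Put $\phi_i=\min\{1,\tau_i/u_i\}$, with $\phi_0=1$. The function $\min\{1,\tau(r+u)/u\}$ is identically $1$ if $c-r\le1$. Otherwise it is nonincreasing up to $u=c-r$ and nondecreasing afterwards. So if $i^*$ minimizes $\phi_i$, then $\phi_l\le\phi_i$ for all $l$ between $i$ and $i^*$.

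The sum of the $e_l$ over the gaps between $u_i$ and $u_{i^*}$ is at most $4\phi_i/\varepsilon$. For $\phi_i\ge1/4$ this follows from (8). For $\phi_i<1/4$, both $(c-r)/u_i$ and $(c-r)/u_{i^*}$ lie within $\phi_i$ of $1$. The sum is then at most $\ln\frac{1+\phi_i}{1-\phi_i}\le3\phi_i$.

Define $\psi_{i^*}=0$ and $\psi_{i+1}-\psi_i=2\eta e_i+\theta\phi_i$. Let $F_0$ satisfy $|F_0-F|\le\varepsilon/2$. For any choice of
$$f_i\in[F_0+\psi_i,\ F_0+\psi_i+\theta\phi_i],\tag{9}$$
we have $|f_i-F_0|\le(8\eta/\varepsilon+H\theta)\phi_i\le\varepsilon\phi_i/4$, and
$$1\le f_i\le1+2\varepsilon,\qquad f_{i+1}-f_i\ge2\eta e_i .\tag{10}$$
The new cuts are $u_i'=f_iu_i$. We choose $F_0$ so that the new beginning $r'$ of the period satisfies
$$|r'+u_i'-F(r+u_i)|\le\varepsilon\tau_i .\tag{11}$$

For a first period, take $r'=0$ and $F_0=F$. Then (11) holds even with $\varepsilon/4$ in place of $\varepsilon$. For a second period, $r'$ is the new final cut of the first period, so $|r'-Fr|\le\varepsilon\tau(r)/4$.

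If $c-r<1$, take $F_0=F$. Since $\tau(r)\le2\tau_i$, (11) follows. If $c-r\ge1$, take $F_0=F+(Fr-r')/(c-r)$. Then $|F_0-F|\le\varepsilon/2$ and
$$r'+F_0u_i-F(r+u_i)=(F_0-F)(r+u_i-c),$$
which again gives (11).

*Reaching the grid.* For $i\ge1$, (9) lets $u_i'$ range over an interval of length $\theta\min\{u_i,\tau_i\}$ inside $[u_i,2u_i]$. If $u_i\le\tau_i$, this interval contains a power of $1+\theta/2$, and that power belongs to $G$.

If $u_i>\tau_i$, then $r'+u_i'-Fc$ ranges over an interval of length $\theta\tau_i$. By (11), this interval lies inside $[-2\tau_i,2\tau_i]$. It therefore contains either $0$ or a number whose absolute value is a power of $1+\theta/2$ in $[\theta/2,4B]$. In both cases we can choose $u_i'\in\mathcal A(r')$.

*Runs become bins.* Consider a nonempty run $i$, and put $u=u_i'$. If a cut follows it, let $t$ be $u_{i+1}$ and let $v=u_{i+1}'$, unless that cut is the end of maintenance. In that case let $t$ be the old start of the activity, and let $v=(u_{i+1}'-\mu)/(1+\sigma)$.

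In either situation, $P(u_i)\le t-u_i$, $t\le u_{i+1}$ and $v\ge f_{i+1}t$. By (10),
$$v-u\ge f_i(t-u_i)+2\eta e_it\ge(f_i+2\eta)(t-u_i)\ge(1+\eta)P(u).\tag{12}$$
By (11), $4\varepsilon\zeta\tau_i\le\bar w\le6\varepsilon\zeta\tau_i$. Also $Q(u)\le f_i\varepsilon\zeta\tau_i\le\bar w/2$.

In (6), take the least $h\ge1$ with $h\eta(v-u)/3\ge(1+\eta/3)\rho Q(u)$. By (12), $h\le3/\eta$. Put the jobs of the run into slots $0,1,\dots$, last job first. The load is $Q(u)/w\le1/(1+\eta/3)$. The last job, with normal time $x_0$, is admissible in slot $0$ because
$$x_0+bu+\rho w\le(1+\eta/3)P(u)+\eta(v-u)/3\le v-u .$$
If no cut follows the run, take $v=\infty$ and $w=\bar w$.

Each tail becomes a tail piece at its new starting age. For now, let $s$ be the actual number of its jobs after maintenance, or zero if it contains no maintenance. With idle arcs where needed, each machine becomes a path in the network.

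*Charges.* Apply Lemma 1 with $\lambda=9\varepsilon$ and $\Delta=27\varepsilon$. Multiply the resulting window by $F$, and call the result $\hat q$. Then
$$g_{\hat q}(S')\le(1+O(\varepsilon))g_q(S)+O(\varepsilon\nu)\quad\text{whenever }|S'/F-S|\le9\varepsilon\tau(S).\tag{13}$$

Let $J_j$ belong to run $i$, and let $S'\in[r'+u,r'+u+w]$. By (11), $|S'/F-S_j|\le8\varepsilon\tau_i\le9\varepsilon\tau(S_j)$. So (13) bounds $\bar g$ in terms of $g_q(S_j)$.

For $Z_{\rm sum}$, the other charges of the bin total $\gamma P(u)\le f_i\gamma\sum p_j$, with the sum taken over the run. For $Z_{\max}$ we have $\tau_i\le5$ and $\gamma b\zeta\le\nu$, so
$$\gamma\bigl(a_j+b(u+w)\bigr)\le f_i\gamma p_j+30\varepsilon\nu .$$

Let a tail move from $t_0$ to $t_0'$. By (11), inequality (13) applies to $S'=t_0'$ and every $S\in[t_0,t_0+\varepsilon]$. Removing idle time within the tail increases neither $S_j-t_0$ nor $p_j$. Both are then affine functions of the starting age with nonnegative coefficients, so stretching multiplies them by at most $1+2\varepsilon$. By (7), the charge of the tail is at most $1+O(\varepsilon)$ times its linearized cost, plus $O(\varepsilon\nu)$ per job.

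Finally, apply Lemma 3 to the copies of each tail arc with maintenance, using the weights $\beta(1+\sigma)P(u)$. No slot is lost, and the charge grows by a factor of at most $1+6\varepsilon$. The additive errors contribute $O(\varepsilon N\nu)=O(\varepsilon Z^*)$ by (2). ∎

### 4.3 The algorithm

A plan defines an instance of Lemma 4. Each bin arc gives one kind of bin, and the slots $0$ of its copies form one list. All tail slots form one further list.

**Algorithm 1.**

Step 1. Let $Z_0$ be the cost of processing all jobs consecutively on one machine with $q=(0,0)$. For each power of two that could give (2) when $\gamma\max_ja_j\le Z^*\le Z_0$, scale the instance and perform Steps 2–4.

Step 2. Enumerate $c$, the windows described in Lemma 6, and the plans.

Step 3. For each choice, multiply all sizes by $1+\eta/3$ and apply Lemma 4 with $\xi=\eta/21$. For $Z_{\max}$, do this once for each charge value: admit a job to a bin only if its charge is at most that value, and replace all charges by zero.

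Step 4. Convert each assignment found into a schedule by Lemma 5, and undo the scaling of Step 1.

Step 5. Output the cheapest solution found.

**Theorem 1.** *For every $\varepsilon>0$, Algorithm 1, run with a suitable accuracy of order $\varepsilon$, finds a solution of cost at most $(1+\varepsilon)Z^*$. On an input of length $|I|$, its running time is*

*(i) $n^{O_\varepsilon(1)}|I|^{O(1)}$ for $P\mid SLK,\,p_j=a_j+bt,\,ma\mid Z_{\max}$;*

*(ii) $n^{O_\varepsilon(\log^6\kappa)}|I|^{O(1)}$ for $P\mid SLK,\,p_j=a_j+bt,\,ma\mid Z_{\rm sum}$, where $\kappa=2+\min\{\alpha/\gamma,n\}$.*

*The bound in (ii) is polynomial when $\alpha/\gamma$ is bounded, and it is always quasi-polynomial.*

**Proof:** Consider the choice given by Lemma 6. After the multiplication in Step 3, its loads are at most $1$. Lemma 4 returns loads at most $1+7\xi=1+\eta/3$, so the original loads are at most $1$. Lemma 5 then gives cost $(1+O(\varepsilon))Z^*$.

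Step 1 tries polynomially many scales, since $Z_0$ has polynomial bit length. Let $K=O_\varepsilon(\log^6\kappa)$ be the number of arcs. There are at most $(m+1)^K$ flows, and Lemma 3 gives $n^{O(K/\varepsilon)}$ choices of tail parameters. There are $O_\varepsilon(\kappa^3)$ choices of $c$ and the window. Each application of Lemma 4 takes $n^{O_\varepsilon(K)}|I|^{O(1)}$ time, because all numbers have polynomial bit length for fixed $\varepsilon$. For $Z_{\max}$ we have $\kappa\le3$. ∎

**Corollary 1.** *Makespan and total completion time on identical machines with $p_j=a_j+bt$ have a PTAS when $m$ is part of the input. This holds both without maintenance and with at most one deteriorating maintenance activity per machine.*

**Proof:** Set all four unit costs to $1$. Then $g_q(S)\ge S$, with equality for $q=(0,0)$. The two objectives become $C_{\max}$ and $\sum C_j$. To exclude maintenance, take $\mu>(1+\varepsilon)Z_0$. ∎

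## 5. Computational complexity

The first result is a standard partition argument, in the spirit of [6].

**Theorem 2.** *When $m$ is part of the input, both problems are strongly NP-hard and have no FPTAS unless P = NP, even for fixed unit costs and $b=0$. When $\beta$ is part of the input, the min-sum problem is NP-hard for $m=2$.*

**Proof:** The min-max problem contains $P\,\|\,C_{\max}$, as in Corollary 1.

For the min-sum problem, take positive integers $x_1,\dots,x_k$ with sum $mA$. Create jobs with these normal times, and $m$ long jobs with normal time $mA+1$. Put $n=k+m$, $b=0$, $\alpha=\gamma=\delta=1$ and $\beta=2n/m$. Write $Z'=Z_{\rm sum}-\sum a_j$.

If the integers split into $m$ groups of sum $A$, process one group and then one long job on each machine. The window $(0,A)$ gives $Z'=nA$.

Suppose that there is no such split. Note that $q_2+2(x-q_2)^+=x+|x-q_2|$. If some job follows a long job, then $Z'\ge\frac nm(mA+1)\ge nA+1$. Otherwise each machine ends with a long job, preceded by jobs of total length $\ell_i$. The integers $\ell_i$ are not all equal, so
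$$Z'\ge\frac nm\sum_i\bigl(\ell_i+|\ell_i-q_2|\bigr)\ge nA+1 .$$

For 3-Partition, which is strongly NP-complete [16], we have $k=3m$ and $\beta=8$. The gap of $1$ between polynomially bounded values also excludes an FPTAS. Partition gives the case $m=2$. ∎

The next result shows that the polynomial solvability established in [1] does not extend to the min-max objective, unless P = NP.

**Theorem 3.** *The problem $1\mid SLK,\,p_j=a_j+bt,\,ma\mid Z_{\max}$ is NP-hard, even for $b=\mu=\delta=1$, $\sigma=0$ and $\alpha=\beta=\gamma=2$.*

**Proof:** The cost of $J_j$ is at least $\max\{2C_j-q_2,\,2p_j+q_2\}$, with equality when $q_1=0$. With the best window, a schedule therefore costs $C_{\max}+p_{\max}$, where $p_{\max}=\max_jp_j$.

Take a Partition instance $x_1,\dots,x_k$ with sum $2A$. Put
$$M=2A+1,\qquad Y=2^{k-1}(kM+A),\qquad L=5Y+2 .$$
For $d=1,\dots,k$, create a pair of jobs with normal times $2^{k-d}M$ and $2^{k-d}(M+x_d)$. Add two long jobs with normal time $L$. We claim that a partition exists if and only if $Z^*\le1+3L+5Y=4L-1$.

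If a long job is followed by another job in its period, then $C_{\max}\ge3L$ and the cost is at least $4L$. Otherwise the long jobs end the two periods. If they start at ages $y_1$ and $y_2$, the cost is at least
$$1+3L+2(y_1+y_2)+\max\{y_1,y_2\}.\tag{14}$$

For any other job, let $d_j\ge1$ be the number of later jobs in its period. Each value of $d_j$ occurs at most twice. Both jobs of pair $d$ are longer than both jobs of pair $d+1$. By (1) and the rearrangement inequality,
$$y_1+y_2\ge\sum_j2^{d_j-1}a_j\ge2Y .$$
Equality requires $d_j=d$ for both jobs of every pair $d$, so the two jobs of a pair lie in different periods.

Thus a cost of at most $1+3L+5Y$ forces this arrangement and $y_1=y_2=Y$. The pairs whose longer job is in the first period then have $\sum x_d=A$. Conversely, a partition gives such a schedule without idle time, and its cost equals (14). ∎

## 6. Numerical examples

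**Example 1.** On one machine, idle time is not needed for $Z_{\rm sum}$ [1]. On parallel machines it can be. Let $m=2$, $a_1=a_2=a_3=1$, $b=0.05$, $\mu=10$, $\sigma=0.1$ and $(\alpha,\beta,\gamma,\delta)=(4,15,1,6)$.

Start $J_1$ and $J_2$ on the first machine at times $0$ and $1$, and start $J_3$ on the second machine at time $1$. The window $(1,1)$ gives total cost $4+3+3.1=10.1$.

In any schedule without idle time, exactly two jobs have started throughout some interval of length at least $1$. Each unit of this interval costs $11$, $18$ or $15$, according as it lies before, inside or after the window. Such a schedule therefore costs at least $11+3=14$.

**Example 2.** Let all unit costs be $1$, and let $q=(0,0)$, $b=\mu=1$ and $\sigma=0$. In the tail piece $(0,0,2)$, slots $0$ and $1$ of the first row charge $3a_j$ and $7a_j$. Those of the second row charge $1+a_j$ and $1+3a_j$.

Process jobs with normal times $1$ and $2$, then the maintenance activity, and then jobs with normal times $3$ and $4$. The total charge is $7+6+10+5=28$. The completion times are $1,4,8,15$. They also total $28$, in agreement with (7).

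## 7. Conclusion

We studied the parallel machine and min-max problems proposed in [1], allowing idle time and one maintenance activity per machine. The min-max problem is NP-hard on one machine and has a PTAS on any number of identical machines. The min-sum problem has a PTAS when $\alpha/\gamma$ is bounded, and a quasi-polynomial scheme in general. Neither problem has an FPTAS unless P = NP. We have not settled whether the min-sum problem has a PTAS for unbounded $\alpha/\gamma$. The variants in which idle time is forbidden also remain to be studied.
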